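# Dimension and Identifiability of Discrete Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete restricted Boltzmann machine (RBM) is a two-layer network whose units take finitely many values. Its visible distribution is an entrywise product of mixture models, one for each hidden unit. The dimension of the model is known when all units are binary. For larger alphabets it has remained open, because the best lower bound passes through an unsolved problem on tensor rank.

We prove: (a) An RBM with $n\ge3$ visible units of $d$ states and $m\ge2$ hidden units of $r$ states always has the dimension predicted by counting parameters. (b) Its parameters are almost everywhere determined, up to relabeling, once $n$ exceeds by one the least value at which they are locally identifiable. This value is logarithmic in $m$, whereas the previous criterion required $n$ linear in $m$. (c) With unequal visible alphabets, multiplying the mixtures can lose dimensions, but no more than the parameter count of one binary hidden unit. The main tool is an exact formula for the dimension of any product of algebraic experts.

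## 1 Introduction

**Discrete restricted Boltzmann machines.** Ratings, words and amino acids are categorical, and the RBMs used to model them have units with more than two states [SMH07, TCM19]. The general model [MM15] has visible units $x_i\in\{0,\dots,d_i-1\}$ for $i\le n$ and hidden units $h_j\in\{1,\dots,r_j\}$ for $j\le m$, with all $d_i,r_j\ge2$. Its joint distribution is

$$\Pr(x,h)\propto\exp\sum_{i,j}W_{ij}(x_i,h_j). \tag{1}$$

Put

$$N=\prod_i d_i,\qquad e=1+\sum_i(d_i-1),\qquad R=1+\sum_j(r_j-1).$$

The family (1) has $Re-1$ free parameters, and the distribution of $x$ lies in a simplex of dimension $N-1$. The visible distributions therefore form a set of dimension at most $\min\{N,Re\}-1$.

We ask when this bound is attained, and how many visible units are needed before the distribution of $x$ determines the parameters.

**Dimension and identifiability.** The model is *locally identifiable* if almost every joint distribution shares its visible marginal with only finitely many others. This holds exactly when the dimension is $Re-1$. The model is *fully identifiable* if those others all arise by relabeling hidden units and their states.

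Cueto, Morton and Sturmfels [CMS10] conjectured that binary RBMs always attain the bound. Montúfar and Morton studied general alphabets by coding-theoretic methods [MM15], and later proved the binary conjecture [MM17]. Their proof compares the RBM with a mixture of $R$ product distributions, whose dimension was known in the binary case [CGG11]. Antolini, Montúfar and Oneto [AMO25] extended the comparison to all alphabets.

That route needs the dimension of the large mixture. When all $d_i=d$ and $n\ge3$, the theorem of [AOP09] supplies it except for $d-1$ consecutive values of $R$. These are the values at the threshold $R\approx N/e$, where the model stops being identifiable and becomes full-dimensional. For unequal alphabets, the general bound of [BC23] leaves open about $2e$ values. In some formats the mixture really is too small, so the comparison cannot succeed.

The gap for full identifiability is much larger. Oneto and Vannieuwenhoven [OV23] apply Kruskal's criterion to a decomposition with $\prod_j r_j$ terms. For fixed alphabets, this requires $n$ to grow linearly in $m$. Parameter counting requires only logarithmic growth.

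Our results are as follows.

*Theorem 1 and Corollary 2: With a common visible alphabet, the dimensions contributed by the hidden units add until the simplex is filled. If $n\ge3$, $m\ge2$ and the $r_j$ are equal, the dimension is $\min\{N,Re\}-1$, with no exceptions.*

*Theorem 10: With arbitrary visible alphabets, additivity fails by at most $e$.*

*Theorem 16: Adding one visible unit to a locally identifiable RBM makes it fully identifiable.*

Observation 11 shows that additivity can indeed fail for unequal alphabets.

**Related work: products of varieties.** The expected dimension of an entrywise product of low-rank matrices or tensors is studied in [FOW17, OV23, AMO25], and products of two linear spaces in [Ber22]. Our dimension formula, Proposition 5, has the shape of Kneser's theorem on sumsets and of the formula of Draisma, Rau and Yuen for amoebas [DRY20]. Lemma 4 is a torus counterpart of a theorem of Weissauer on abelian varieties [Wei11]. In Lemma 3 we read off multiplicative relations from orders of zeros and poles, a classical device that Gordon et al. [GKMSS23] apply to products of one-parameter experts.

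## 2 The dimension of machines with a common alphabet

### 2.1 Preliminaries

**The model.** Alphabets are arbitrary unless we say otherwise. Let $V=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_n}$ be the space of functions of $x$. Functions are multiplied and divided entrywise, and $\mathbb T\subset V$ is the group of nowhere-zero functions.

Let $S\subset\mathbb T$ be the subgroup of product functions $\prod_i f_i(x_i)$. Let $E\subset V$ be the space of additive functions $\sum_i f_i(x_i)$. Both have dimension $e$, and the tangent space of $S$ at $q$ is $qE$.

Summing (1) over $h$ and omitting the normalization gives

$$\Phi(\theta)=b\prod_{j=1}^m\bigl(1+q_{j2}+\dots+q_{jr_j}\bigr),\qquad \theta=(b,(q_{jk}))\in S^R. \tag{2}$$

We set $q_{j1}=1$. The hidden state $h$ contributes the term $P_h=b\prod_j q_{jh_j}$.

Let $Z$ be the Zariski closure of $\Phi(S^R)\cap\mathbb T$ in $\mathbb T$. Positive parameters are Zariski dense in $S^R$, so the statistical model has dimension $\dim Z-1$. It is locally identifiable exactly when $\dim Z=Re$. A *general* point of a variety is one outside a suitable proper closed subset.

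**Symmetries.** One may permute the states of a hidden unit, or exchange two hidden units with equally many states. These *relabelings* permute the terms $P_h$ and leave $\Phi$ unchanged.

**A single hidden unit.** Let $M_r\subset\mathbb T$ be the closure of the set of nowhere-zero sums of $r$ elements of $S$, and put $s_r=\dim M_r$. Then $Z$ is the closure of $M_{r_1}\cdots M_{r_m}$. Differentiating the sum gives Terracini's formula

$$s_r=\dim(q_1E+\dots+q_rE)\qquad\text{for general }q_1,\dots,q_r\in S. \tag{3}$$

In particular, $s_r\le re$, and the increments $s_{r+1}-s_r$ are nonincreasing.

Every $M_r$ is invariant under multiplication by $S$. These shared directions should be counted only once, so we put

$$\Sigma=\sum_{j=1}^m(s_{r_j}-e).$$

**Theorem 1.** *If $n\ge2$ and $d_1=\dots=d_n$, then for all $r_1,\dots,r_m$,*

$$\dim Z=\min\{N,\ e+\Sigma\}.$$

The proof does not use the values of the $s_r$. With two or more hidden units of the same size, the known partial information about them is enough to make the formula explicit.

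**Corollary 2.** *Let $n\ge3$ and $m,d,r\ge2$. The RBM with $n$ visible units of $d$ states and $m$ hidden units of $r$ states has dimension*

$$\min\bigl\{d^n,\ (1+m(r-1))(1+n(d-1))\bigr\}-1.$$

### 2.2 The dimension of a product: the method

In this subsection $\mathbb T=(\mathbb C^*)^N$ is any torus. Orthogonality refers to the bilinear form $\lambda\cdot v=\sum_x\lambda_xv_x$.

For a smooth point $p$ of a variety $X\subset\mathbb T$, we write $T_pX$ for the *logarithmic* tangent space, which consists of the vectors $v/p$ with $v$ tangent to $X$ at $p$. In these coordinates, the differential of entrywise multiplication is addition. For irreducible $X$ and a linear subspace $U\subset\mathbb C^N$, define

$$\operatorname{rk}_X(U)=\max_p\,\dim(T_pX+U)-\dim U .$$

The maximum is over smooth points and is attained at a general one.

**Lemma 3.** *Let $F\subset\mathbb T$ be smooth, irreducible and locally closed. The span of the spaces $T_zF$, $z\in F$, has a basis of integer vectors.*

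*Proof.* Call the span $U$. Embed $F$ as a dense open subset of a normal projective variety $\bar F$. For each prime divisor $D$ of $\bar F$, let $\nu_D\in\mathbb Z^N$ list the orders of the coordinate functions $z_x$ along $D$.

If $\lambda\perp U$, the form $\sum_x\lambda_x\,dz_x/z_x$ vanishes on $F$. Its residue along $D$ is $\lambda\cdot\nu_D$, which must then be zero. Hence every $\nu_D$ lies in $U$.

Conversely, let $\lambda$ be an integer vector orthogonal to every $\nu_D$. The monomial $\prod_x z_x^{\lambda_x}$ has no zeros or poles on $\bar F$, so it is constant. Its logarithmic derivative vanishes, so $\lambda\perp U$. Such vectors $\lambda$ span the orthogonal complement of the $\nu_D$. Hence the $\nu_D$ span $U$. ∎

**Lemma 4.** *Let $Z\subset\mathbb T$ be irreducible, with smooth locus $Z^\circ$. The Zariski closure $\Lambda$ of $\bigcup_{z\in Z^\circ}(T_zZ)^\perp$ is a linear subspace.*

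*Proof.* The set

$$C=\{(z,\lambda):z\in Z^\circ,\ \lambda\perp T_zZ\}$$

is a vector bundle over $Z^\circ$. It is smooth and irreducible of dimension $N$, and it projects dominantly to $\Lambda$. The form $\sum_x\lambda_x\,dz_x/z_x$ vanishes on $C$. So does its exterior derivative $\omega=\sum_x d\lambda_x\wedge dz_x/z_x$.

By generic smoothness, there is a smooth dense open set $\Lambda^\circ\subset\Lambda$ over which the projection is a surjective submersion. Fix $\lambda\in\Lambda^\circ$, and let $A_\lambda\subset\mathbb C^N$ be the ordinary tangent space of $\Lambda$ there. Let $F\subset\mathbb T$ be a component of the fiber over $\lambda$. It is smooth of dimension $N-\dim\Lambda$.

Take $z\in F$, $v\in T_zF$ and $\mu\in A_\lambda$. Then $(v,0)$ is tangent to $C$, and so is $(w,\mu)$ for some $w$. Evaluating $\omega$ on this pair gives $\mu\cdot v=0$. Comparing dimensions,

$$T_zF=A_\lambda^\perp\qquad\text{for every }z\in F.$$

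By Lemma 3, $A_\lambda$ is defined over $\mathbb Q$. The continuous map $\lambda\mapsto A_\lambda$ thus takes countably many values on the connected manifold $\Lambda^\circ$, so it is constant. Therefore $\Lambda$ is an affine subspace, and it contains $0$. ∎

**Proposition 5 (Dimension of a product).** *Let $X_1,\dots,X_m\subset\mathbb T$ be irreducible varieties, and let $Z$ be the closure of $X_1\cdots X_m$. Then*

$$\dim Z=\min_U\Bigl(\dim U+\sum_j\operatorname{rk}_{X_j}(U)\Bigr), \tag{4}$$

*where $U$ ranges over the linear subspaces of $\mathbb C^N$.*

*Proof.* For general $(p_1,\dots,p_m)$, the product $z=p_1\cdots p_m$ lies in $Z^\circ$ and

$$T_zZ=\sum_jT_{p_j}X_j. \tag{5}$$

Reducing (5) modulo $U$ shows that $\dim Z$ is at most the right side of (4).

For the reverse inequality, take $\Lambda$ from Lemma 4. Put $U=\Lambda^\perp$ and $\rho_j=\operatorname{rk}_{X_j}(U)$. Let $X_j^\circ$ be the open set of smooth points that attain $\rho_j$, and define

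$$C_j=\{(p,\lambda)\in X_j^\circ\times\Lambda:\lambda\perp T_pX_j\}.$$

This is a vector bundle over $X_j^\circ$ with fiber $(T_pX_j+U)^\perp$. Its dimension is $\dim X_j+\dim\Lambda-\rho_j$. Its fiber over a general $\lambda\in\Lambda$ therefore has dimension at most $\dim X_j-\rho_j$.

Let $O\subset\prod_jX_j^\circ$ be a dense open set on which $z\in Z^\circ$ and (5) holds. Consider

$$\tilde C=\{(p_1,\dots,p_m,\lambda):(p_1,\dots,p_m)\in O,\ \lambda\perp T_zZ\}.$$

It is irreducible of dimension $\sum_j\dim X_j+N-\dim Z$. It dominates $\Lambda$, because $O$ dominates $Z$. By (5), its fiber over $\lambda$ lies in the product of the fibers of the $C_j$. Taking $\lambda$ general gives

$$\sum_j\dim X_j+N-\dim Z-\dim\Lambda\ \le\ \sum_j(\dim X_j-\rho_j).$$

Since $N-\dim\Lambda=\dim U$, this says that $\dim Z\ge\dim U+\sum_j\rho_j$. ∎

Each summand in (4) involves only one expert. For an RBM, every tangent space $T_pM_r$ contains $E$, so replacing $U$ by $U+E$ cannot increase the expression. Thus

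$$\dim Z=\min_{U\supseteq E}\Bigl(\dim U+\sum_j\operatorname{rk}_{M_{r_j}}(U)\Bigr). \tag{6}$$

The choices $U=V$ and $U=E$ give $\dim Z\le\min\{N,e+\Sigma\}$. We must show that no intermediate subspace gives less.

### 2.3 The contribution of one hidden unit

Fix $r\ge2$. For a nonzero rank-one tensor $q$, let $\hat T_q$ be the ordinary tangent space at $q$ to the cone of rank-one tensors. It equals $qE$ when $q\in S$. For a subspace $U\subset V$, define

$$\varphi(U)=\max\ \dim(U+W),\qquad W=\hat T_{q_2}+\dots+\hat T_{q_r}.$$

The maximum is over $q_2,\dots,q_r$. It is attained by a general choice, which we may take in $S$. By (3), after dividing by $q_1$ for the middle equality,

$$\varphi(0)=s_{r-1},\qquad\varphi(E)=s_r,\qquad\varphi(V)=N.$$

The next lemma uses the limit of [MM17, AMO25], applied to one unit at a time.

**Lemma 6.** *If $U\supseteq E$, then $\operatorname{rk}_{M_r}(U)\ge\varphi(U)-\dim U$.*

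*Proof.* The logarithmic differential of $p=q_1+\dots+q_r$ has image $p^{-1}\sum_kq_kE$. Its rank modulo $U$ is at most the general value $\operatorname{rk}_{M_r}(U)$.

Choose $q_2,\dots,q_r\in S$ attaining $\varphi(U)$, and evaluate the differential at $(1,\varepsilon q_2,\dots,\varepsilon q_r)$. The image is $p_\varepsilon^{-1}(E+W)$, where $p_\varepsilon\to1$ as $\varepsilon\to0$. For small $\varepsilon\ne0$, its dimension modulo $U$ is at least that of $W$. ∎

We next restrict the subspaces that need to be examined, by the standard argument for uniqueness of a maximal destabilizing subspace.

**Lemma 7 (Symmetrization).** *Let $\beta\in\mathbb R$. Let $\Gamma\subset GL(V)$ be a group preserving the cone of rank-one tensors and a subspace $U_0$. The minimum of $\varphi(U)-\beta\dim U$ over $U\supseteq U_0$ is attained at a $\Gamma$-invariant subspace.*

*Proof.* Given $U$ and $U'$, choose one $W$ that attains the maximum for all of $U$, $U'$, $U+U'$ and $U\cap U'$. Since $(U\cap U')+W\subset(U+W)\cap(U'+W)$,

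$$\varphi(U+U')+\varphi(U\cap U')\le\varphi(U)+\varphi(U').$$

Dimension satisfies the same relation with equality. Hence the sum of two minimizers is a minimizer, and there is a unique largest one. The group $\Gamma$ permutes the spaces $W$, so it preserves $\varphi$ and fixes the largest minimizer. ∎

For the rest of this section, all $d_i=d$. Choose a basis $v_0,\dots,v_{d-1}$ of $\mathbb C^d$ in which $v_0$ is the all-ones vector. A word $y\in\{0,\dots,d-1\}^n$ indexes the basis tensor $v_y=\bigotimes_iv_{y_i}$. Its *weight* is its number of nonzero letters.

Let $F_k$ be the span of the $v_y$ of weight at most $k$. Then $F_1=E$ and $F_n=V$, and $F_k/F_{k-1}$ has dimension $N_k=\binom nk(d-1)^k$.

**Lemma 8 (Concavity).** *The slopes $(\varphi(F_k)-\varphi(F_{k-1}))/N_k$ are nonincreasing in $k$, for $1\le k\le n$.*

The proof combines an infinitesimal form of Galligo's argument on generic initial ideals [Gal74] with the double count behind the LYM inequality.

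*Proof.* Choose $W$ attaining every $\varphi(F_k)$, and put

$$I_k=\bigl((W+F_{k-1})\cap F_k\bigr)/F_{k-1}.$$

Then $\varphi(F_k)-\varphi(F_{k-1})=N_k-\dim I_k$. We must show that $\dim I_k/N_k$ is nondecreasing.

Fix a position $i$ and a letter $a\ne0$. Let $J$ act on the $i$th tensor factor by sending $v_0$ to $v_a$ and the other basis vectors to zero. Then $JF_k\subset F_{k+1}$. We claim that

$$JI_k\subset I_{k+1}. \tag{7}$$

The invertible map $1+tJ$ preserves rank-one tensors. By the choice of $W$, the map $W\to V/F_k$ that it induces has its greatest rank at $t=0$.

Suppose that $w\in W\cap F_k$ and $Jw\notin W+F_k$. Let $w_1,\dots,w_l\in W$ give a basis of $(W+F_k)/F_k$. For small $t$, the vectors $Jw,(1+tJ)w_1,\dots,(1+tJ)w_l$ are independent modulo $F_k$. For $t\ne0$ they all lie in the image, because $(1+tJ)w\equiv tJw$ modulo $F_k$. This contradicts maximality. Hence $Jw\in(W+F_k)\cap F_{k+1}$. Every class in $I_k$ has a representative in $W\cap F_k$, so (7) follows.

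Let $B_k$ be the set of lexicographically leading words of the nonzero elements of $I_k$. Then $|B_k|=\dim I_k$. The operator $J$ kills the words with $y_i\ne0$ and preserves the order among the others. So (7) shows that replacing any zero of a word in $B_k$ by any nonzero letter gives a word in $B_{k+1}$.

Each word of weight $k$ has $(n-k)(d-1)$ such extensions. Each word of weight $k+1$ extends exactly $k+1$ words. Therefore

$$|B_{k+1}|\ \ge\ \frac{(n-k)(d-1)}{k+1}\,|B_k|=\frac{N_{k+1}}{N_k}\,|B_k|.\qquad∎$$

**Proposition 9.** *If $n\ge2$ and all $d_i=d$, then every subspace $U\supseteq E$ satisfies*

$$\operatorname{rk}_{M_r}(U)\ \ge\ (s_r-e)\,\frac{N-\dim U}{N-e}.$$

*Proof.* Let $\Gamma$ be generated by the permutations of the tensor factors and by the invertible maps $g_1\otimes\dots\otimes g_n$ with $g_iv_0=v_0$. This group preserves $E$ and the rank-one tensors. We first find its invariant subspaces.

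For $A\subset\{1,\dots,n\}$, let $V_A$ be the span of the $v_y$ whose nonzero letters occupy exactly the positions in $A$. The $V_A$ are pairwise nonisomorphic irreducible representations of the subgroup $GL_{d-1}^n$. An invariant subspace is therefore a sum of some of them.

If it contains $V_A$ and $i\in A$, applying $v_1\mapsto v_1+v_0$ in position $i$ shows that it contains $V_{A\setminus\{i\}}$. By permutation symmetry, whether it contains $V_A$ depends only on $|A|$. So the invariant subspaces containing $E$ are $F_1,\dots,F_n$.

Put $\beta=(N-s_r)/(N-e)$. The function $\varphi(U)-\beta\dim U$ equals $(1-\beta)N$ at both $F_1$ and $F_n$. By Lemma 8, it is at least this large at every $F_k$ between them. By Lemma 7, the same bound holds at every $U\supseteq E$. Thus

$$\varphi(U)-\dim U\ \ge\ (1-\beta)(N-\dim U).$$

Since $1-\beta=(s_r-e)/(N-e)$, Lemma 6 completes the proof. ∎

### 2.4 Adding the contributions

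*Proof of Theorem 1.* The upper bound was noted after (6). Let $U$ attain the minimum in (6), and put $u=\dim U$. By Proposition 9,

$$\dim Z\ \ge\ u+\Sigma\,\frac{N-u}{N-e}\ =\ \frac{u-e}{N-e}\,N+\frac{N-u}{N-e}\,(e+\Sigma).$$

The right side is a convex combination of $N$ and $e+\Sigma$. ∎

*Proof of Corollary 2.* Let $\kappa$ be the largest multiple of $d$ not exceeding $N/e$. We use the following result of Abo, Ottaviani and Peterson [AOP09, Theorem 5.2]: for $n\ge3$ factors of equal size $d$,

$$s_r=re\ \text{ if }r\le\kappa,\qquad s_r=N\ \text{ if }r\ge\kappa+d.$$

If $r\le\kappa$, then $e+\Sigma=Re$, and Theorem 1 gives the claim.

Suppose that $r>\kappa$, and write $N=(\kappa+\tau)e$ with $0\le\tau<d$. Since $n\ge3$, we have $d^{n-1}\ge e$, so $\kappa\ge d$. The $d$ increments from $s_\kappa$ to $s_{\kappa+d}$ are nonincreasing and sum to $\tau e$. Hence $s_r\ge s_{\kappa+1}\ge(\kappa+\tau/d)e$. As $m\ge2$,

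$$e+\Sigma\ \ge\ 2s_r-e\ \ge\ (2\kappa-1+2\tau/d)\,e\ \ge\ (\kappa+\tau)e=N.$$

The last inequality uses $\kappa-1\ge d-1\ge\tau(1-2/d)$. So $\dim Z=N$. Since $Re\ge e+\Sigma\ge N$, this is again the claimed value. ∎

## 3 The dimension of machines with general alphabets

With unequal alphabets we cannot permute the visible units. The remaining symmetry still determines the dimension to within $e$.

**Theorem 10.** *For all $d_1,\dots,d_n$ and $r_1,\dots,r_m$,*

$$\min\{N,\Sigma\}\ \le\ \dim Z\ \le\ \min\{N,\ e+\Sigma\}.$$

*Proof.* Only the lower bound remains. Fix $r$, and apply Lemma 7 with $U_0=0$, $\Gamma=\prod_iGL_{d_i}$ and $\beta=1-s_{r-1}/N$. The representation $V$ is irreducible, so the minimum is attained at $0$ or at $V$. Both give the value $s_{r-1}$, which is at least $s_r-e$ by (3). Lemma 6 now gives

$$\operatorname{rk}_{M_r}(U)\ \ge\ (s_r-e)\Bigl(1-\frac{\dim U}N\Bigr)\qquad\text{for }U\supseteq E.$$

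By (6), $\dim Z\ge u+\Sigma(1-u/N)$ for some $0\le u\le N$. This is a convex combination of $N$ and $\Sigma$. ∎

For $n\ge3$ one has $s_r\ge s_2=2e$. So, whatever the visible alphabets, the least number of $r$-state hidden units that gives a full-dimensional model is either $\lceil(N-e)/(s_r-e)\rceil$ or one more.

The upper bound in Theorem 10 is not always attained.

**Observation 11.** *Take visible alphabets of sizes $(2,2,d)$ with $d\ge6$, and two binary hidden units. Then $e+\Sigma=Re=3d+6\le N$, but $\dim Z\le3d+5$.*

*Proof.* A general two-dimensional space of $2\times2$ matrices is spanned by two matrices of rank one. So $M_2$ is the variety of nowhere-zero $4\times d$ matrices of rank at most two, and $s_2=2d+4=2e$.

This variety is invariant under scaling rows and columns. Its logarithmic tangent spaces therefore contain the space $U$ of functions $f(x_1,x_2)+g(x_3)$, which has dimension $d+3$. By (6), $\dim Z\le(d+3)+2(d+1)$. ∎

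## 4 Identifying machines with one more visible unit

### 4.1 Preliminaries

In this section the alphabets are arbitrary, $n\ge3$, and $Re\le N$. Order the visible units so that $d_1$ is smallest. Then $e\ge3d_1-2\ge2d_1$, and so

$$R\ \le\ \frac N{2d_1}\ \le\ (d_2-1)\,d_3\cdots d_n. \tag{8}$$

Each $q\in S$ has a unique expression $q(x)=q(0)\prod_it_{ix_i}$ with $t_{i0}=1$. This gives $Re$ coordinates on $S^R$. A point is *generic over* a field if its coordinates are algebraically independent over that field. When no field is named, we mean $\mathbb Q$. Almost every positive parameter is generic.

The group $K=(\mathbb C^*)^R$ acts on $S^R$ by rescaling each of the $R$ tensors. This changes the hidden biases and the normalization. Conditioning on an additional visible unit has exactly this effect, so we study the set $\Phi(K\theta)$. Put

$$L_j=\operatorname{span}(1,q_{j2},\dots,q_{jr_j}),\qquad Y_\theta=\{b\,\ell_1\cdots\ell_m:\ell_j\in L_j\}.$$

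**Observation 12.** *Let $\theta$ be generic. The $R$ tensors $1$ and $q_{jk}$, $k\ge2$, are linearly independent. Multiplication defines a morphism $\mu:\prod_j\mathbb P(L_j)\to\mathbb P(V)$, and $Y_\theta$ is the Zariski closure of $\Phi(K\theta)$.*

*Proof.* Evaluations at distinct points $x^1,\dots,x^l$ are distinct characters of $S$, so they are linearly independent. Hence $\det(q_a(x^{a'}))_{a,a'\le l}$ is not identically zero on $S^l$. Dividing by $q_1$ shows that this remains true with $q_1=1$.

Taking $l=R$ proves the first claim. Taking $l=r_j$ shows that a nonzero element of $L_j$ has at most $r_j-1$ zeros. A product of nonzero $\ell_j$ thus has at most $R-1<N$ zeros. So $\mu$ is defined everywhere and has closed image. Therefore $Y_\theta$ is closed, and $\Phi(K\theta)$ is dense in it. ∎

### 4.2 Product distributions in $Y_\theta$

We show that the terms $P_h$ can be read off from $Y_\theta$. The tool is an elementary case of transversality of general translates [Kle74].

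**Lemma 13.** *Let $G$ be a torus, and let $A\subset G^d$ be a constructible set of codimension at least $\gamma$. Put $t_0=1$, and let $(t_1,\dots,t_{d-1})\in G^{d-1}$ be generic over a field of definition of $A$. Then*

$$\{c\in G:(ct_0,\dots,ct_{d-1})\in A\}$$

*has codimension at least $\gamma$ in $G$. In particular, it is empty if $\gamma>\dim G$.*

*Proof.* The map $(c,t)\mapsto(ct_0,\dots,ct_{d-1})$ is an isomorphism $G\times G^{d-1}\to G^d$. Under it, the set in question is a generic fiber of the projection of $A$ to $G^{d-1}$. That fiber is empty or has dimension at most $\dim A-(d-1)\dim G$. ∎

**Lemma 14.** *Let $\theta$ be generic. If $\ell_j\in L_j$ and $\ell_1\cdots\ell_m\in S$, then each $\ell_j$ is a multiple of a single $q_{jk}$. Hence $Y_\theta\cap S$ consists of the nonzero multiples of the $P_h$.*

*Proof.* Put $p=\ell_1\cdots\ell_m$. Let $t_{ia}(j,k)$ be the coordinate $t_{ia}$ of $q_{jk}$, and write

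$$\ell_j(x)=\sum_{k\in H_j}c^*_{jk}\prod_it_{ix_i}(j,k),\qquad c^*_{jk}\ne0.$$

Suppose that some $|H_j|\ge2$. Consider the torus $G=\prod_j\bigl((\mathbb C^*)^{H_j}/\mathbb C^*\bigr)$, of dimension at most $R-1$. The array $c^*$ and the arrays $t_{ia}$ define points of $G$. The points $t_{ia}$ with $i\ge2$ and $a\ne0$ are jointly generic over the field generated by the numbers $t_{11}(j,k)$.

On the open subset of $G$ where the denominators are nonzero, define

$$f(c)=\prod_j\frac{\sum_{k\in H_j}c_{jk}\,t_{11}(j,k)}{\sum_{k\in H_j}c_{jk}}.$$

The factors involve disjoint variables. A factor with $|H_j|\ge2$ is nonconstant, because its coefficients $t_{11}(j,k)$ are distinct. So $f$ is nonconstant. Moreover,

$$f(c^*t_{2x_2}\cdots t_{nx_n})=\frac{p(1,x_2,\dots,x_n)}{p(0,x_2,\dots,x_n)}. \tag{9}$$

Define

$$C_2=\{c:f(ct_{20})=\dots=f(ct_{2,d_2-1})\},\qquad C_i=\{c:ct_{ia}\in C_{i-1}\text{ for all }a\}\quad(3\le i\le n).$$

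Since $p\in S$, the ratio (9) does not depend on $x$. Hence $c^*\in C_n$.

Each level set of $f$ has positive codimension. So the tuples in $G^{d_2}$ on whose entries $f$ agrees form a set of codimension at least $d_2-1$. Lemma 13 gives $\operatorname{codim}C_2\ge d_2-1$.

For $i\ge3$, the set $C_{i-1}$ is defined by the coordinates $t_{i'a}$ with $i'<i$. Applying Lemma 13 to $A=C_{i-1}^{d_i}$ gives $\operatorname{codim}C_i\ge d_i\operatorname{codim}C_{i-1}$. By (8), $\operatorname{codim}C_n\ge R>\dim G$. So $C_n$ is empty, a contradiction. ∎

Write a bar for classes in $S/\mathbb C^*$. For generic $\theta$, the classes $\bar q_{jk}$ with $k\ge2$ satisfy no multiplicative relation. In particular, the $\bar P_h$ are distinct.

**Lemma 15.** *If $\theta$ is generic, $c\in K$ and $\Phi(c\theta)=\Phi(\theta)$, then $c=1$.*

*Proof.* Let $o=([1],\dots,[1])\in\prod_j\mathbb P(L_j)$. By Lemma 14 and the distinctness of the $\bar P_h$, the point $o$ is alone in its fiber under $\mu$.

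The differential of $\mu$ at $o$ sends the coordinate directions to the tensors $q_{jk}$ modulo constants. It is injective by Observation 12, so $\mu$ is injective near $o$. By compactness, points close to $\mu(o)$ have all their preimages close to $o$. Thus every point in a Euclidean neighborhood of $o$ is alone in its fiber.

Normalize each $q_{jk}$ to have value $1$ at $x=0$, and use the resulting bases of the $L_j$. Then $\mu$ is defined over the field generated by the $t_{ia}(j,k)$. The set of points alone in their fibers is constructible over this field, and we have just seen that it is Zariski dense. It therefore contains every point generic over this field.

One such point is given by $\ell_j=1+q_{j2}+\dots+q_{jr_j}$, since its coordinates are the numbers $q_{jk}(0)$. Hence $c$ fixes every $q_{jk}$. By (2), it also fixes $b$. ∎

### 4.3 Identifiability: comparing slices

**Theorem 16.** *Suppose that an RBM with $n\ge3$ visible units is locally identifiable. The RBM obtained by adding one visible unit, with any number $d\ge2$ of states, is fully identifiable.*

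*Proof.* Local identifiability gives $\dim Z=Re\le N$, so the lemmas above apply to the smaller machine. A parameter of the larger machine is a tuple $(\theta,c_1,\dots,c_{d-1})\in S^R\times K^{d-1}$. The slices of its tensor along the new unit are

$$\Phi(\theta),\ \Phi(c_1\theta),\ \dots,\ \Phi(c_{d-1}\theta).$$

Let this tuple be generic, and let $(\theta',c'_1,\dots,c'_{d-1})$ be any parameter with the same visible distribution. After rescaling $b'$, the two tensors are equal.

We first compare $Y_\theta$ with $Y_{\theta'}$. The field generated by the entries of $\Phi(\theta)=\Phi(\theta')$ has transcendence degree $\dim Z=Re$ over $\mathbb Q$. It is contained in $\mathbb Q(\theta')$, which has $Re$ generators. So $\theta'$ is generic and is algebraic over $\mathbb Q(\theta)$.

The variety $Y_{\theta'}$ is thus defined over the algebraic closure of $\mathbb Q(\theta)$. It contains $\Phi(c_1\theta)$, and $c_1$ is generic over that field. It therefore contains all of $\Phi(K\theta)$, and so $Y_\theta\subset Y_{\theta'}$.

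By Lemma 14, $\{\bar P_h\}\subset\{\bar P'_h\}$. Both sets have $\prod_jr_j$ elements. So there is a permutation $\pi$ of the hidden states with $\bar P_h=\bar P'_{\pi(h)}$.

We next recover the individual hidden units. Call two hidden states *adjacent* if they differ in exactly one coordinate. By multiplicative independence,

$$\bar P_h\bar P_{\tilde h}=\bar P_g\bar P_{\tilde g}\iff\{h_j,\tilde h_j\}=\{g_j,\tilde g_j\}\text{ as multisets, for every }j.$$

Thus distinct states $h,\tilde h$ are adjacent exactly when no other unordered pair gives the same product. The same holds for $\theta'$, so $\pi$ preserves adjacency in both directions.

After relabeling the primed parameter, we may assume that $\pi$ fixes $(1,\dots,1)$. The neighbors of this state form disjoint cliques of sizes $r_j-1$, with no edges between them. A further relabeling therefore makes $\pi$ fix every neighbor. Now $\bar b'=\bar b$ and $\bar q'_{jk}=\bar q_{jk}$ for all $j,k$, which means that $\theta'\in K\theta$.

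Lemma 15 gives $\theta'=\theta$. Applied to each of the generic points $c_a\theta$, it also gives $c'_a=c_a$. ∎

**Corollary 17.** *Fix $m,d,r\ge2$, and let $n_0$ be the least $n\ge3$ such that*

$$(1+m(r-1))(1+n(d-1))\le d^n.$$

*The RBM with $n$ visible units of $d$ states and $m$ hidden units of $r$ states is locally identifiable if and only if $n\ge n_0$. It is fully identifiable for every $n\ge n_0+1$.*

*Proof.* For $n\le2$, the variety $M_r$ consists of vectors or of matrices of rank at most $r$. Then $s_r<re$, so $\dim Z<Re$. For $n\ge3$, the ratio $d^n/(1+n(d-1))$ increases with $n$. The claims follow from Corollary 2 and Theorem 16. ∎

## Open questions

Corollary 17 does not decide full identifiability at $n=n_0$. For general $d$ and $r$, does it hold whenever $Re<N$?

For unequal alphabets, we have bounded the loss of dimension but have not classified the cases in which it occurs. In Observation 11, a single hidden unit already absorbs an arbitrary interaction between two visible units. Is every failure of additivity of this kind?

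Our arguments give no algorithm and no bound on conditioning. When $n=n_0+1$, the visible distribution has size polynomial in $m$, $r$ and $d$. It would be useful to know whether the parameters can be recovered from it in polynomial time.
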